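\documentclass[11pt, letterpaper]{amsart}
\usepackage{amsmath, amssymb, enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\Real}{\mathbb R}
\newcommand{\Integer}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\cJ}{\mathcal J}
\newcommand{\prob}{\mathbb P}
\newcommand{\expec}{\mathbb E}
\newcommand{\indic}{\mathbb I}
\newcommand{\tv}{\tilde v}
\newcommand{\tZ}{\widetilde Z}
\newcommand{\yin}{y^{\mathrm{in}}}
\newcommand{\yout}{y^{\mathrm{out}}}
\newcommand{\wc}{\stackrel{\mathcal L}{\longrightarrow}}

\title{Maximal silence in asymptotic Glosten Milgrom equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

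\begin{abstract}
We consider the Glosten Milgrom market of Li and Xing: the asset takes finitely many values, noise orders are Poisson, the price is a function of time and total demand, and the insider may randomize and cancel noise orders. In their asymptotic equilibrium, the insider's strategy tends to the Kyle strategy as the order size vanishes. We show that this conclusion cannot be extended to all equilibria, and we determine how rarely the insider can trade. In every asymptotic equilibrium, the limiting probability that she places no order in a given time interval is at most the sum, over the asset values, of the expected minimum of the Kyle posterior on that interval. A single strategy attains this bound on all intervals. It earns the same expected profit as the strategy of Li and Xing, and it yields exact equilibria when the asset has two values. Its limit, which comes from Pitman's $2M-X$ theorem, either never trades or trades on a set of times of Hausdorff dimension $1/2$. For prior probabilities $(p_n)$, the smallest limiting probability of trading at all is $-\sum_n(1-p_n)\log(1-p_n)$.
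\end{abstract}

\maketitle

\section{Introduction}

The models of Kyle \cite{Kyle} and of Glosten and Milgrom \cite{GM} describe, on two different scales, how private information enters prices. In Back's continuous time version of the former \cite{Back}, noise demand is a Brownian motion and the insider adds a drift to it. In the latter, orders arrive one by one and are filled at bid and ask prices. Back and Baruch \cite{BB} linked the two by letting the order size shrink while the arrival rate of noise orders grows.

For an asset with two values, \c{C}etin and Xing \cite{CX} constructed Glosten Milgrom equilibria and proved that they converge to the Kyle-Back equilibrium. Li and Xing \cite{LX} treated a fundamental value $\tv$ with
\begin{equation}\label{eq: prior}
 \prob(\tv=v_n)=p_n>0,\quad n=1,\dots,N,\qquad v_1<\dots<v_N,\quad 2\le N<\infty,
\end{equation}
which is our setting throughout. They introduced \emph{asymptotic equilibria}, where prices are rational and the insider's loss from suboptimal trading vanishes with the order size. They constructed one in which the insider's cumulative order converges to the Kyle strategy. That strategy is absolutely continuous and trades in every time interval.

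We ask whether this convergence is a property of equilibrium, or only of the feedback strategies used in \cite{CX} and \cite{LX}. For the \emph{total} demand it is a property of equilibrium: its finite dimensional distributions on $(0,1)$ always have the Kyle limit, cf. Proposition \ref{prop: demand}. For the insider's own orders it is not. Theorems \ref{thm: attain} and \ref{thm: conv} give an asymptotic equilibrium with the same pricing rule, the same law of the total demand, the same expected profit and the same expected volume as in \cite{LX}, whose limiting strategy is singular. When $N=2$ it consists of exact equilibria. Hence even exact optimality does not force convergence to the Kyle strategy.

This example is extreme in a precise sense. Call the insider \emph{silent} on a time interval if she places no order there. Theorem \ref{thm: bound} bounds the limiting probability of silence in every asymptotic equilibrium, for any pricing rule allowed in \cite{LX}. Our example attains the bound on all intervals at once, and this property characterizes the law of its limit, cf. Theorem \ref{thm: singular}. Two consequences are explicit. The least limiting probability that the insider ever trades is
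\[
 -\sum_{n=1}^N(1-p_n)\log(1-p_n),
\]
a quantity known as the extropy of the prior \cite{LSA}. Moreover, if the horizon is cut into $k$ equal periods, the least limiting expected number of periods in which she trades is asymptotic to $\sqrt{2k/\pi}$ times the expected volume of the Kyle strategy. The Kyle strategy itself trades in all $k$ periods.

In our example the insider keeps a private level, similar to a reservation price. She stays out of the market until the market maker's posterior probability of the true value is about to fall below this level. She then defends the level, and raises it in doing so. The updates are chosen so that, given the asset value and the order flow, the level stays uniformly distributed.

Several ideas are borrowed. The two types of orders that we use, and the law of the total demand that we aim for, are those of \cite{CX} and \cite{LX}. Hiding a uniformly distributed variable behind a Markov process is the intertwining of Rogers and Pitman \cite{RP}, see also \cite{DF}, and our updating rule resembles the pushing and blocking dynamics in \cite{WW}. The limiting strategy is a time changed form of Pitman's theorem \cite{Pitman}. Lemma \ref{lem: level} and Proposition \ref{prop: pitman} adapt its classical proof by enlargement of filtration, cf. \cite[Chapter VI, Section 3]{RY}. Couplings that keep two processes together for as long as possible are studied in \cite{Vollering}, \cite{EKRR} and \cite{HJ}. Those couplings may look into the future, whereas the insider cannot foresee noise orders, and this changes the optimum, cf. Remark \ref{rem: adapted}. The proof of Proposition \ref{prop: demand} uses the link between martingales and maximal covariance from \cite{DeMeyer} and \cite{BBHK}, and the transport duality brought to the Kyle model in \cite{BCEL}. In a different direction, Acciaio and \c{C}etin \cite{AC} recover the classical Kyle equilibrium from vanishing trading costs, working with absolutely continuous strategies. To our knowledge, the bound on silence, the equilibrium attaining it, and the characterization of its limit are new.

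Section \ref{sec: main} states the results. The bound is derived in Section \ref{sec: bound}. Section \ref{sec: singular} studies the singular strategy in the Kyle model, Section \ref{sec: construction} builds its Glosten Milgrom counterpart, and Section \ref{sec: conv} passes to the limit. The appendix identifies the limit of the total demand.

\section{Main results}\label{sec: main}

\subsection{The model}
We use the market of \cite{LX} on the time interval $[0,1]$. All orders have size $\delta>0$. Noise demand is $Z=Z^B-Z^S$, where $Z^B/\delta$ and $Z^S/\delta$ are independent Poisson processes with intensity $\beta=(2\delta^2)^{-1}$. Thus $Z$ converges in law to a standard Brownian motion as $\delta\downarrow0$. The fundamental value takes values in $\{v_1,\dots,v_N\}$, is independent of $Z$, and is known to the insider. Her cumulative order is $X=X^B-X^S$. The market maker sees only $Y=Z+X$, whose augmented filtration is $\F^Y$. We add a superscript $\delta$ when the order size varies.

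\begin{defn}\label{def: actions}
A \emph{pricing rule} is a function $p:\delta\Integer\times[0,1]\to\Real$ which is continuous in $t$, is strictly increasing in $y$ for $t<1$, and tends to $v_1$ and $v_N$ as $y\to-\infty$ and $y\to\infty$. A strategy $(X^B,X^S;\F^I)$ is \emph{admissible} if
\begin{enumerate}[i)]
 \item $\F^I$ is the augmented filtration generated by the fundamental value, by $Z$, and by a filtration $\mathcal H$ independent of these two;
 \item $X^B$ and $X^S$ are integrable $\F^I$-adapted point processes which start from $0$, have jump size $\delta$, and have absolutely continuous compensators.
\end{enumerate}
\end{defn}

The further integrability condition in \cite[Definition 2.2]{LX} holds automatically, since $p$ is bounded. The insider may \emph{cancel} a noise order by placing the opposite order at the same instant, in which case $Y$ does not move. Her expected profit is
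\[
 \cJ(X)=\expec\Big[\int_0^1(\tv-p(Y_t,t))\,dX_t\Big],
\]
and her volume is $X^B_1+X^S_1$.

\begin{defn}[{\cite[Definition 2.11]{LX}}]\label{def: eq}
An \emph{asymptotic equilibrium} for the prior \eqref{eq: prior} is a family, indexed by small $\delta>0$, of fundamental values $\tv^\delta\in\{v_1,\dots,v_N\}$, pricing rules $p^\delta$ and admissible strategies $X^\delta$ such that
\begin{enumerate}[i)]
 \item $\prob(\tv^\delta=v_n)\to p_n$ for each $n$, as $\delta\downarrow0$;
 \item $p^\delta$ is rational, i.e., $p^\delta(Y^\delta_t,t)=\expec[\tv^\delta\,|\,\F^{Y^\delta}_t]$ for $t\in[0,1]$;
 \item $\epsilon^\delta:=\sup_X\cJ^\delta(X)-\cJ^\delta(X^\delta)\to0$, where the supremum is over admissible strategies.\footnote{One may instead require iii) conditionally on each value of $\tv^\delta$. This implies iii), and our example has the same conditional profits as the equilibrium in \cite{LX}. So the results hold under either reading.}
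\end{enumerate}
A member of the family is an \emph{exact} equilibrium if $\epsilon^\delta=0$.
\end{defn}

Let us recall the Kyle-Back equilibrium. Let $W$ be a standard Brownian motion and $\Phi$ the standard normal distribution function. Set $a_n=\Phi^{-1}(p_1+\dots+p_{n-1})$, so that $a_1=-\infty$ and $a_{N+1}=\infty$. Let $P(y)=v_n$ for $y\in[a_n,a_{n+1})$, and
\[
 h_n(y,t)=\prob\big(y+W_{1-t}\in[a_n,a_{n+1})\big),\qquad p^0=\sum_{n=1}^Nv_nh_n.
\]
In equilibrium the total demand $Y$ is a Brownian motion, $\tv=P(Y_1)$, the posterior probability of $v_n$ is $h_n(Y_t,t)$, and the price is $p^0(Y_t,t)$. The \emph{Kyle strategy} and its expected volume are
\[
 X^0_t=\sum_{n=1}^N\indic_{\{\tv=v_n\}}\int_0^t\frac{\partial_yh_n}{h_n}(Y_r,r)\,dr,
 \qquad
 \mathcal V=\sum_{n=1}^N\int_0^1\expec|\partial_yh_n(W_r,r)|\,dr.
\]

Next we recall the equilibrium of \cite{LX}. For small $\delta$, \cite[Lemma 6.1]{LX} provides increasing thresholds $a^\delta_n\to a_n$, with $a_1^\delta=-\infty$, $a^\delta_{N+1}=\infty$ and the others in $\delta\Integer$, such that $m^\delta_n=(a^\delta_n+a^\delta_{n+1}-\delta)/2\notin\delta\Integer$. Here $m_1^\delta=-\infty$ and $m_N^\delta=\infty$. Let $P^\delta=v_n$ on $[a^\delta_n,a^\delta_{n+1})$ and $h^\delta_n(y,t)=\prob(P^\delta(y+Z^\delta_{1-t})=v_n)$. The prior and the pricing rule are
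\begin{equation}\label{eq: LX market}
 \prob(\tv^\delta=v_n)=h^\delta_n(0,0),\qquad p^\delta=\sum_{n=1}^Nv_nh^\delta_n.
\end{equation}
Given $n$ and $y\in\delta\Integer$, let $\yin$ be the lattice neighbor of $y$ in the direction of $m^\delta_n$, and let $\yout$ be the other neighbor. When $\tv^\delta=v_n$ and $Y_{t-}=y$, the \emph{feedback strategy} places orders which move $Y$ to $\yin$, and cancels noise orders which would move $Y$ to $\yout$, at the respective rates
\begin{equation}\label{eq: feedback}
 \beta\Big(\frac{h_n^\delta(\yin,t)}{h_n^\delta(y,t)}-1\Big)\qquad\text{and}\qquad
 \beta\Big(1-\frac{h_n^\delta(\yout,t)}{h_n^\delta(y,t)}\Big).
\end{equation}

\begin{prop}[{\cite[Proposition 5.5, Theorems 2.12 and 2.13]{LX}}]\label{prop: LX}
The feedback strategies and \eqref{eq: LX market} form an asymptotic equilibrium. In it, $(\tv^\delta,Y^\delta)$ has the law of $(P^\delta(Z_1^\delta),Z^\delta)$, and $X^\delta\wc X^0$ as $\delta\downarrow0$.
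\end{prop}

\subsection{A lower bound on the insider's activity}
For $0\le s<t\le1$, let $C^\delta_{s,t}$ be the event that the insider is silent on $[s,t]$, i.e., that $X^{B,\delta}$ and $X^{S,\delta}$ are both constant there. Define
\[
 q_n(s,t)=\expec\Big[\min_{s\le r\le t}h_n(W_r,r)\Big],\qquad q(s,t)=\sum_{n=1}^Nq_n(s,t).
\]

\begin{thm}\label{thm: bound}
Every asymptotic equilibrium for the prior \eqref{eq: prior} satisfies
\[
 \limsup_{\delta\downarrow0}\prob\big(\tv^\delta=v_n,\ C^\delta_{s,t}\big)\le q_n(s,t),\qquad n=1,\dots,N,\quad 0\le s<t\le1.
\]
\end{thm}

The pricing rule here need not be \eqref{eq: LX market}, and $Y^\delta$ need not have the law of $Z^\delta$. To state two consequences, let $D^\delta_k$ be the number of periods $[(i-1)/k,i/k]$, $i=1,\dots,k$, on which the insider is not silent.

\begin{cor}\label{cor: numbers}
Every asymptotic equilibrium for the prior \eqref{eq: prior} satisfies
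\begin{align}
 \liminf_{\delta\downarrow0}\prob(\text{the insider places an order})&\ge-\sum_{n=1}^N(1-p_n)\log(1-p_n),\label{eq: extropy}\\
 \liminf_{\delta\downarrow0}\expec[D^\delta_k]&\ge d_k:=\sum_{i=1}^k\Big(1-q\Big(\frac{i-1}k,\frac ik\Big)\Big).\label{eq: periods}
\end{align}
Moreover $d_k/\sqrt k\to\sqrt{2/\pi}\,\mathcal V$ as $k\to\infty$.
\end{cor}

\begin{rem}\label{rem: adapted}
The running minimum arises as follows. On the event that $\tv=v_n$ and the insider has been silent since time $s$, consider the density of the law of the total demand with respect to the law of the noise. It cannot increase with time, since a silent insider leaves the demand to noise orders which she cannot foresee. It also cannot exceed the posterior probability of $v_n$. An insider who saw the whole noise path in advance could instead stay silent whenever $P(Z_1)=\tv$. This has probability $\sum_np_n^2$, which is strictly larger than $q(0,1)$.
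\end{rem}

\subsection{An equilibrium which attains the bound}

\begin{thm}\label{thm: attain}
Assume \eqref{eq: prior}, and let $\tv^\delta$ and $p^\delta$ be given by \eqref{eq: LX market}. There are admissible strategies $X^\delta$ with the following properties.
\begin{enumerate}[i)]
 \item The law of $(\tv^\delta,Y^\delta)$, and the expected profit and expected volume given $\tv^\delta$, are the same as for the feedback strategy. These strategies form an asymptotic equilibrium. When $N=2$, each of its members is an exact equilibrium.
 \item $\lim_{\delta\downarrow0}\prob(\tv^\delta=v_n,\ C^\delta_{s,t})=q_n(s,t)$ for all $n$ and all $0\le s<t\le1$. In particular, \eqref{eq: extropy} and \eqref{eq: periods} hold with equality.
\end{enumerate}
\end{thm}

For two equally likely values, this insider trades with limiting probability $\log2\approx0.693$, and $d_k\sim(2/\pi)\sqrt k$. For the prior $(0.55,0.35,0.1)$ of the numerical example in \cite{LX}, she trades with limiting probability about $0.734$. For the feedback strategy, the left sides of \eqref{eq: extropy} and \eqref{eq: periods} are $1$ and $k$, because $X^0$ is constant on no interval.

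We describe the limit of these strategies within the following class.

\begin{defn}\label{def: bridge}
A \emph{Kyle bridge} is a triple $(\tv,Y,Z)$ such that $Y$ and $Z$ are standard Brownian motions on $[0,1]$, $\tv=P(Y_1)$, and, for each $s$, the process $(Z_r-Z_s)_{r\ge s}$ is independent of $\sigma(\tv,Y_r,Z_r:r\le s)$. Its \emph{strategy} is $X=Y-Z$. We write $C_{s,t}$ for the event that $X$ is constant on $[s,t]$. A \emph{trading time} is a time with no neighborhood on which $X$ is constant.
\end{defn}

Given a Brownian motion $Y$ and $\tv=P(Y_1)$, write $H^n_t=h_n(Y_t,t)$ and $\gamma^n_t=\partial_yh_n(Y_t,t)$, with $\gamma^n_1=0$. Then $H^n$ is a continuous $\F^Y$-martingale on $[0,1]$, with $dH^n=\gamma^n\,dY$ and $H^n_1=\indic_{\{\tv=v_n\}}$. Put $H=H^n$ and $\gamma=\gamma^n$ on $\{\tv=v_n\}$. Thus $H$ is the posterior probability of the true value, $H>0$, and $H_1=1$. With $U$ uniform on $(0,1)$ and independent of $Y$, define
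\begin{equation}\label{eq: X star}
 L_t=U\wedge\min_{t\le r\le1}H_r,\qquad X^*_t=2\int_0^t\frac{dL_r}{\gamma_r}.
\end{equation}

\begin{thm}\label{thm: singular}
Assume \eqref{eq: prior}.
\begin{enumerate}[i)]
 \item $X^*$ is well defined, continuous and of finite variation, and $(\tv,Y,Y-X^*)$ is a Kyle bridge. Given $\tv$, its total variation and its profit $\int_0^1(\tv-p^0(Y_r,r))\,dX^*_r$ have the same expectations as those of $X^0$.
 \item Every Kyle bridge satisfies $\prob(\tv=v_n,\ C_{s,t})\le q_n(s,t)$. Equality holds for all $n$, $s$ and $t$ if and only if the bridge has the law of $(\tv,Y,Y-X^*)$.
 \item For every Kyle bridge, almost surely either $X\equiv0$ or the set of trading times has Hausdorff dimension at least $1/2$. For $X^*$, the dimension equals $1/2$ almost surely on $\{X^*\not\equiv0\}$.
\end{enumerate}
\end{thm}

Although \eqref{eq: X star} involves the future of the total demand, item i) shows that $X^*$ does not anticipate the noise $Y-X^*$.

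\begin{thm}\label{thm: conv}
For the strategies in Theorem \ref{thm: attain},
\[
 (\tv^\delta,Y^\delta,X^\delta)\wc(\tv,Y,X^*)\quad\text{as }\delta\downarrow0,
\]
with the Skorokhod topology on paths. The laws of $X^*$ and $X^0$ are mutually singular.
\end{thm}

\section{Silence is bounded by the running minimum of the posterior}\label{sec: bound}

This section proves Theorem \ref{thm: bound} and Corollary \ref{cor: numbers}. The equilibrium conditions enter only through the next result, which is proved in Appendix \ref{app: demand}.

\begin{prop}\label{prop: demand}
In every asymptotic equilibrium, for all $0<t_0<\dots<t_k<1$,
\[
 (\tv^\delta,Y^\delta_{t_0},\dots,Y^\delta_{t_k})\wc(P(W_1),W_{t_0},\dots,W_{t_k})\quad\text{as }\delta\downarrow0.
\]
\end{prop}

We first make Remark \ref{rem: adapted} precise on a finite grid.

\begin{lem}\label{lem: grid}
Let $0\le t_0<\dots<t_k\le1$. Let $\tv$ and $(y_j,z_j)_{0\le j\le k}$ be random variables such that $(\tv,y_0,\dots,y_k)$ has the law of $(P(W_1),W_{t_0},\dots,W_{t_k})$. Suppose that each $z_j-z_{j-1}$ is $N(0,t_j-t_{j-1})$ distributed and independent of $(\tv,(y_l,z_l)_{l<j})$. Then, for $0\le i\le k$,
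\[
 \prob\big(\tv=v_n,\ y_i-z_i=\dots=y_k-z_k\,\big|\,y_0,\dots,y_k\big)\le\min_{i\le j\le k}h_n(y_j,t_j).
\]
\end{lem}

\begin{proof}
For $j\ge i$, let $A_j=\{\tv=v_n,\ y_i-z_i=\dots=y_j-z_j\}$ and $\rho_j=\prob(A_j\,|\,y_0,\dots,y_j)$. Since $A_j\subset\{\tv=v_n\}$, we have $\rho_j\le h_n(y_j,t_j)$. For $j>i$ and measurable $F\ge0$,
\begin{align*}
 \expec[\rho_jF(y_0,\dots,y_j)]&=\expec[\indic_{A_j}F(y_0,\dots,y_{j-1},y_{j-1}+z_j-z_{j-1})]\\
 &\le\expec[\indic_{A_{j-1}}F(y_0,\dots,y_{j-1},y_{j-1}+z_j-z_{j-1})]\\
 &=\expec[\rho_{j-1}F(y_0,\dots,y_j)].
\end{align*}
For the last identity, integrate out $z_j-z_{j-1}$, and note that $y_j-y_{j-1}$ has the same law and is independent of $(y_0,\dots,y_{j-1})$. Hence $\rho_j\le\rho_{j-1}$, and so $\rho_k\le\rho_j\le h_n(y_j,t_j)$ for every $j\ge i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: bound}]
Fix $s<t_0<\dots<t_k<t$. By Proposition \ref{prop: demand}, the vectors $(\tv^\delta,(Y^\delta_{t_j},Z^\delta_{t_j})_j)$ are tight. Choose a sequence $\delta\downarrow0$ along which the limit superior is attained and these vectors converge in law. By Definition \ref{def: actions} i), $Z^\delta_{t_j}-Z^\delta_{t_{j-1}}$ is independent of $\F^I_{t_{j-1}}$. Independence is preserved under weak limits, so the limit satisfies the hypotheses of Lemma \ref{lem: grid}.

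On $C^\delta_{s,t}$, the differences $Y^\delta_{t_j}-Z^\delta_{t_j}$ all coincide, which is a closed condition. The portmanteau theorem and Lemma \ref{lem: grid} therefore bound the limit superior by $\expec[\min_jh_n(W_{t_j},t_j)]$. This tends to $q_n(s,t)$ as the grid becomes dense in $[s,t]$, since $r\mapsto h_n(W_r,r)$ is almost surely continuous on $[0,1]$.
\end{proof}

Lemma \ref{lem: grid} also applies to any Kyle bridge. Use it on increasing finite subsets of $[0,t]$ which contain $s$ and $t$ and have a dense union. Martingale convergence then gives
\begin{equation}\label{eq: cond bound}
 \prob\big(\tv=v_n,\ C_{s,t}\,\big|\,\F^Y_t\big)\le\min_{[s,t]}H^n.
\end{equation}

\begin{proof}[Proof of Corollary \ref{cor: numbers}]
Inequality \eqref{eq: periods} follows by summing the bounds in Theorem \ref{thm: bound}. The continuous martingale $H^n$ starts from $p_n$ and ends in $\{0,1\}$. Optional stopping gives $\prob(\min_{[0,1]}H^n>x)=(p_n-x)/(1-x)$ for $0<x<p_n$. Therefore
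\[
 q_n(0,1)=\int_0^{p_n}\frac{p_n-x}{1-x}\,dx=p_n+(1-p_n)\log(1-p_n),
\]
and \eqref{eq: extropy} is the case $k=1$ of \eqref{eq: periods}.

For the asymptotics, set $t_i=i/k$. Since $\sum_nH^n=1$,
\[
 d_k=\sum_{n=1}^N\sum_{i=0}^{k-1}\expec\Big[\max_{t_i\le r\le t_{i+1}}(H^n_{t_i}-H^n_r)\Big].
\]
Fix $n$. The process $\gamma^n$ is a martingale on $[0,1)$, and $\int_0^1\expec[(\gamma^n_r)^2]\,dr=p_n(1-p_n)$. Thus $\expec|\gamma^n_r|$ and $\expec[(\gamma^n_r)^2]$ are nondecreasing and integrable in $r$, so their left Riemann sums converge to their integrals. Write
\[
 H^n_r-H^n_{t_i}=\gamma^n_{t_i}(Y_r-Y_{t_i})+\int_{t_i}^r(\gamma^n_u-\gamma^n_{t_i})\,dY_u.
\]
The first term alone would contribute $\sqrt{2/(\pi k)}\sum_i\expec|\gamma^n_{t_i}|$ to $d_k$. By the inequalities of Doob and Cauchy-Schwarz, the second term changes this sum by at most
\begin{align*}
 &2\sum_i\Big(\int_{t_i}^{t_{i+1}}\expec\big[(\gamma^n_u)^2-(\gamma^n_{t_i})^2\big]\,du\Big)^{1/2}\\
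 &\qquad\le2\sqrt k\,\Big(\int_0^1\expec[(\gamma^n_u)^2]\,du-\frac1k\sum_i\expec[(\gamma^n_{t_i})^2]\Big)^{1/2}=o(\sqrt k).
\end{align*}
Summing over $n$ yields $d_k/\sqrt k\to\sqrt{2/\pi}\,\mathcal V$.
\end{proof}

\section{A singular strategy}\label{sec: singular}

We now prove Theorem \ref{thm: singular}. The process $L$ in \eqref{eq: X star} is positive, continuous and nondecreasing, and
\begin{equation}\label{eq: L past}
 L_s=L_t\wedge\min_{[s,t]}H,\qquad s\le t.
\end{equation}
Hence $\mathcal G_t=\F^Y_t\vee\sigma(\tv,L_t)$ defines a filtration. It also follows from \eqref{eq: L past} that $L$ is constant near any time $r$ with $L_r<H_r$. So the measure $dL$ is carried by $\{L=H\}$.

\begin{lem}\label{lem: level}
For $s\le t$ and $x\in(0,1)$,
\begin{equation}\label{eq: L law}
 \prob\big(\tv=v_n,\ L_s>x\,\big|\,\F^Y_t\big)=G_t:=(H^n_t-x)\,\indic_{\{\min_{[s,t]}H^n>x\}}.
\end{equation}
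Moreover, for $s<t$ and every $\F^Y$-predictable $\eta\ge0$,
\begin{align}
 \prob(\tv=v_n,\ L_s=L_t)&=q_n(s,t),\label{eq: L flat}\\
 \expec\Big[\indic_{\{\tv=v_n\}}\int_0^12\eta_r\,dL_r\Big]&=\expec\Big[\int_0^1\eta_r(\gamma^n_r)^2\,dr\Big].\label{eq: L comp}
\end{align}
\end{lem}

\begin{proof}
Since $H^n_1=\indic_{\{\tv=v_n\}}$, the event in \eqref{eq: L law} equals $\{U>x\}\cap\{\min_{[s,1]}H^n>x\}$. Its probability given $\F^Y_1$ is $G_1$. On $\{H_s^n>x\}$, the process $(G_t)_{t\ge s}$ is $H^n-x$ stopped at its first zero after $s$, and elsewhere it vanishes. So it is a bounded martingale, and \eqref{eq: L law} follows.

Taking $s=t$ shows that $\prob(\tv=v_n,\ L_t\in dx\,|\,\F^Y_t)$ is Lebesgue measure on $(0,H^n_t)$. By \eqref{eq: L past}, $L_s=L_t$ if and only if $L_t\le\min_{[s,t]}H$, which gives \eqref{eq: L flat}. We also obtain $\expec[2L_t\indic_{\{\tv=v_n\}}\,|\,\F^Y_t]=(H^n_t)^2$. As $(H^n)^2-\int_0^\cdot(\gamma^n_r)^2dr$ is a martingale, \eqref{eq: L comp} holds for $\eta=\indic_A\indic_{(s,t]}$ with $A\in\F^Y_s$. The monotone class theorem gives the general case.
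\end{proof}

\begin{prop}\label{prop: pitman}
Theorem \ref{thm: singular} i) holds, and $X^*$ has the same intervals of constancy as $L$.
\end{prop}

\begin{proof}
By \eqref{eq: L comp}, $dL$ does not charge $\{\gamma=0\}$, and
\[
 \expec\Big[\indic_{\{\tv=v_n\}}\int_0^1\frac{2\,dL_r}{|\gamma_r|}\Big]=\expec\Big[\int_0^1|\gamma^n_r|\,dr\Big]<\infty.
\]
So $X^*$ is a continuous $\mathcal G$-adapted process of integrable variation, with the same intervals of constancy as $L$. For bounded $\F^Y$-predictable $\eta$, \eqref{eq: L comp} also gives
\begin{equation}\label{eq: X comp}
 \expec\Big[\indic_{\{\tv=v_n\}}\int_0^1\eta_r\,dX^*_r\Big]=\expec\Big[\int_0^1\eta_r\gamma^n_r\,dr\Big].
\end{equation}
Because $\prob(\tv=v_n\,|\,\F^Y_r)=H^n_r$, the corresponding expectations for $X^0$ are given by the same two right sides. This proves the claims on total variation and profit.

It remains to show that $Z^*=Y-X^*$ is a $\mathcal G$-Brownian motion. Fix $s<t$, $x\in(0,1)$ and $A\in\F^Y_s$, and set
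\[
 A'=A\cap\{\tv=v_n,\ L_s>x\},\qquad \eta_r=\indic_A\,\indic_{(s,t]}(r)\,\indic_{\{\min_{[s,r]}H^n>x\}}.
\]
By \eqref{eq: L law} and the It\^o isometry,
\[
 \expec[\indic_{A'}(Y_t-Y_s)]=\expec[\indic_AG_t(Y_t-Y_s)]=\expec\Big[\int_0^1\eta_r\gamma^n_r\,dr\Big].
\]
For $dL$-almost every $r>s$ we have $L_r=H_r$, and hence $L_s=\min_{[s,r]}H$ by \eqref{eq: L past}. Therefore
\[
 \indic_{A'}(X^*_t-X^*_s)=\indic_{\{\tv=v_n\}}\int_0^1\eta_r\,dX^*_r.
\]
Together with \eqref{eq: X comp}, this yields $\expec[\indic_{A'}(Z^*_t-Z^*_s)]=0$. Letting $x\downarrow0$, the same holds for $x=0$. For each $n$, the sets $A'$ with $x\in[0,1)$ form a $\pi$-system which contains $\{\tv=v_n\}$ and generates $\mathcal G_s$ on it. Thus $Z^*$ is a continuous $\mathcal G$-martingale. Its quadratic variation is that of $Y$, so L\'evy's theorem applies.
\end{proof}

\begin{prop}\label{prop: unique}
Let $(\tv,Y,Z)$ be a Kyle bridge such that $\prob(\tv=v_n,\ C_{s,t})\ge q_n(s,t)$ for all $n$ and all $s<t$. Then, on an extension of the probability space, there is a uniform variable $U$ independent of $Y$ for which $X=X^*$.
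\end{prop}

\begin{proof}
The hypothesis forces equality in \eqref{eq: cond bound}. Setting $\mathcal K_t=\F^Y_t\vee\sigma(\tv)$, we obtain
\begin{equation}\label{eq: cond eq}
 \prob(C_{s,t}\,|\,\mathcal K_t)=\frac{\min_{[s,t]}H}{H_t},\qquad s<t.
\end{equation}
Write $M_t=\min_{[t,1]}H$. We first find the intervals on which $X$ is constant, and then recover $Z$ from them.

\medskip
\noindent\underline{Step 1:} $\{M_s=M_t\}\subset C_{s,t}$ almost surely. Let $\tau=\inf\{u\ge t:H_u\le\min_{[s,t]}H\}$, which is a $\mathcal K$-stopping time. Then $\{M_s=M_t\}=\{\tau\le1\}$, and on this event $H_\tau=\min_{[s,\tau]}H$. Put $\tau_j=2^{-j}\lceil2^j\tau\rceil$. For each of its finitely many values $u\in[t,1]$, we have $\{\tau_j=u\}\in\mathcal K_u$ and $C_{s,u}\subset C_{s,t}$. Applying \eqref{eq: cond eq} at each such $u$,
\[
 \prob\big(\{\tau\le1\}\setminus C_{s,t}\big)\le\expec\Big[\indic_{\{\tau\le1\}}\Big(1-\frac{\min_{[s,\tau_j]}H}{H_{\tau_j}}\Big)\Big].
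\]
The right side tends to $0$ as $j\to\infty$, since $H$ is continuous and positive.

\medskip
\noindent\underline{Step 2:} construction of $U$. Let $T$ be the smallest $s$ such that $X$ is constant on $[s,1]$. By \eqref{eq: cond eq}, $\prob(T\le s\,|\,Y)=M_s$. So, given $Y$, the only atom of $T$ is at $0$, with mass $M_0$. Take an independent uniform variable $U'$. Set $U=M_T$ if $T>0$, and $U=M_0U'$ if $T=0$. Given $Y$, the variable $U$ is uniform on $(0,1)$. Moreover $C_{s,1}\subset\{U\le M_s\}$, and both events have conditional probability $M_s$. So they coincide almost surely.

Define $L$ and $X^*$ from $Y$ and $U$ by \eqref{eq: X star}. Using Step 1,
\[
 \{L_s=L_t\}=\{U\le M_s\}\cup\{M_s=M_t\}\subset C_{s,t}\quad\text{almost surely}.
\]
By \eqref{eq: L flat} and \eqref{eq: cond bound}, the two sides have the same probability, so they are almost surely equal. This holds for all rational $s<t$ simultaneously. By continuity, $X$, $L$ and $X^*$ have the same intervals of constancy.

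\medskip
\noindent\underline{Step 3:} $Z=Y-X^*$. Fix $t$, put $t_i=it/k$, and let
\[
 \sigma_i=\inf\{r>t_i:X_r\ne X_{t_i}\}\wedge t_{i+1},\qquad i=0,\dots,k-1.
\]
These are stopping times of the right continuous filtration generated by $(\tv,Y,Z)$, in which $Z$ is a Brownian motion. Since $Y_{\sigma_i}-Y_{t_i}=Z_{\sigma_i}-Z_{t_i}$,
\[
 \expec\Big[\Big(Z_t-\sum_i(Y_{\sigma_i}-Y_{t_i})\Big)^2\Big]=\sum_i\expec[t_{i+1}-\sigma_i]\le\max_i\big(1-q(t_i,t_{i+1})\big).
\]
The right side tends to $0$ as $k\to\infty$, since each $H^n$ is bounded and has uniformly continuous paths. The same estimate holds for the Kyle bridge $(\tv,Y,Y-X^*)$, which by Step 2 has the same times $\sigma_i$. Thus $Z_t$ and $Y_t-X^*_t$ are $L^2$ limits of the same sequence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: singular}]
Item i) is Proposition \ref{prop: pitman}. In item ii), the inequality follows from \eqref{eq: cond bound}. Equality for $X^*$ follows from \eqref{eq: L flat} and Proposition \ref{prop: pitman}, and the converse is Proposition \ref{prop: unique}.

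For item iii), let $\mathcal T$ be the closed set of trading times. As a difference of two Brownian motions, $X$ is almost surely H\"older continuous of every order below $1/2$. If $\dim\mathcal T<1/2$, the image $X(\mathcal T)$ therefore has Lebesgue measure zero. Off $\mathcal T$, the path takes countably many values. So the interval $X([0,1])$ is a single point, and $X\equiv0$.

For $X^*$, the set $\mathcal T$ is covered by those periods $[(i-1)/k,i/k]$ on which $X^*$ is not constant. Their number $D_k$ has mean $d_k=O(\sqrt k)$. For $\alpha>1/2$, Fatou's lemma gives $\liminf_kk^{-\alpha}D_k=0$ almost surely. Hence $\dim\mathcal T\le1/2$.
\end{proof}

\section{Construction of a bridge with a hidden level}\label{sec: construction}

In this section we construct the strategies in Theorem \ref{thm: attain} and prove its item i). We fix $\delta$ and omit it from the processes. We describe the strategy on $\{\tv=v_n\}$, and abbreviate
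\[
 h=h^\delta_n,\qquad \ell(y,t)=h(\yout,t),\qquad g=h-\ell,\qquad f(y,t)=h(\yin,t)-h(y,t).
\]
By \cite[Lemma 5.2]{LX}, for $t<1$ the positive function $h(\cdot,t)$ decreases strictly as one moves away from $m_n^\delta$ on either side, and it is symmetric about $m^\delta_n$ when $1<n<N$. Therefore, for $t<1$,
\begin{equation}\label{eq: h facts}
 g>0,\qquad f\ge0,\qquad \ell(\yin,t)\le h(y,t),\qquad \partial_th=\beta(g-f).
\end{equation}
The third relation is an equality unless the step from $y$ to $\yin$ crosses $m_n^\delta$, in which case $\ell(\yin,t)=\ell(y,t)$. The last one is the backward equation of $Z$. As the generator of $Z$ is bounded, $\ell(y,\cdot)$ is the restriction of an entire function. Hence $[0,1]$ splits into finitely many intervals on which it is monotone.

The insider has a private state $\Lambda_t\in(0,1)\cup\{*\}$. When $\Lambda_t\in(0,1)$, she is \emph{waiting} with \emph{level} $\Lambda_t$. When $\Lambda_t=*$, she is \emph{active}. At time $0$ she draws a level uniformly from $(0,h(0,0))$. On $[0,1)$ she follows the rules below, and at time $1$ she places no order.

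While waiting, she places no orders and keeps her level. As soon as the level exceeds $\ell(Y_t,t)$, she discards it and becomes active. We call this the \emph{activation rule}. It also applies at the instant when a level is drawn.

While active, with $Y_{t-}=y$, she acts as follows.
\begin{enumerate}[(a)]
 \item She cancels every noise order which would move $Y$ to $\yout$, and stays active.
 \item At rate $\beta f(y,t)/g(y,t)$, she places an order which moves $Y$ to $\yin$, and stays active.
 \item When a noise order moves $Y$ to $\yin$, she draws a level uniformly from $(\ell(y,t),h(y,t))$.
 \item At rate $(\partial_t\ell(y,t))_+/g(y,t)$, she adopts the level $\ell(y,t)$ without trading.
\end{enumerate}

To implement these rules, let $\mathcal H$ be generated by a sequence of independent uniform variables, known at time $0$, and by the past of two Poisson random measures on $[0,1]\times\Real_+$ with Lebesgue intensity. All are mutually independent and independent of $(\tv,Z)$. Each draw uses a new uniform variable. Rule (b) or (d) is triggered when the corresponding random measure has an atom below the current rate. While $Y$ stays at $y$, the state switches at most once on each interval of monotonicity of $\ell(y,\cdot)$. So $(Y,\Lambda)$ is a well defined Markov process on $[0,1)$, up to a possible accumulation of the jumps of $Y$. The next result excludes such an accumulation.

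Let $\mu_{y,t}$ be the image of Lebesgue measure on $(0,h(y,t))$ under the activation rule at $(y,t)$. It consists of Lebesgue measure on $(0,\ell(y,t))$ and an atom of mass $g(y,t)$ at $*$.

\begin{lem}\label{lem: filter}
For $t<1$, the process $Y$ has finitely many jumps in $[0,t]$. For every measurable path functional $F\ge0$ and every measurable set $A$,
\begin{equation}\label{eq: filter}
 \expec\big[F(Y_{[0,t]})\,\indic_{\{\tv=v_n,\ \Lambda_t\in A\}}\big]=\expec\big[F(Z_{[0,t]})\,\mu_{Z_t,t}(A)\big].
\end{equation}
\end{lem}

\begin{proof}
Start the process at time $s$ from $Y_s=y$, with $\Lambda_s$ distributed according to the finite measure $\mu_{y,s}$. Let $e^{-2\beta(t-s)}\nu_t$ be the resulting distribution of $\Lambda_t$ on the event that $Y$ does not jump in $(s,t]$.

\medskip
\noindent\underline{Step 1:} $\nu_t=\mu_{y,t}$. By the Markov property, we may assume that $\ell(y,\cdot)$ is monotone on $[s,t]$. The jump rate of $Y$ is $2\beta$ in a waiting state and $\beta+\beta f/g$ in the active state. Hence the initial levels keep density $1$ under $\nu$ until they are activated. Activation occurs only when $\ell(y,\cdot)$ decreases, and it feeds the active state at rate $(\partial_t\ell)_-$. Rule (d) operates only when $\ell(y,\cdot)$ increases. In both cases, $\alpha(t)=\nu_t(\{*\})$ solves
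\[
 \alpha'=(\partial_t\ell)_-+\Big(\beta-\frac{\beta f}g-\frac{(\partial_t\ell)_+}g\Big)\alpha,\qquad \alpha(s)=g(y,s).
\]
For $\alpha=g$, the right side equals $-\partial_t\ell+\beta(g-f)$, which is $\partial_tg$ by \eqref{eq: h facts}. The equation is linear with continuous coefficients, so $\alpha=g(y,\cdot)$.

If $\ell(y,\cdot)$ decreases, the levels which remain at time $t$ fill $(0,\ell(y,t))$ with density $1$. If it increases, rule (d) creates the level $\ell(y,r)$ with mass $(\partial_t\ell/g)\,\alpha\,dr=\partial_t\ell(y,r)\,dr$. This fills $(\ell(y,s),\ell(y,t))$ with density $1$. In either case $\nu_t=\mu_{y,t}$.

\medskip
\noindent\underline{Step 2:} the first jump. For $y'\in\{\yin,\yout\}$, we claim that the distribution of the new state, on the event that the first jump of $Y$ occurs in $dt$ and leads to $y'$, is
\[
 \beta e^{-2\beta(t-s)}\mu_{y',t}\,dt.
\]
We use Step 1 and drop the factor $\beta e^{-2\beta(t-s)}dt$. A jump to $\yout$ occurs only from a waiting state. It carries Lebesgue measure on $(0,\ell(y,t))=(0,h(\yout,t))$, which the activation rule turns into $\mu_{\yout,t}$.

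A noise jump to $\yin$ carries Lebesgue measure on $(0,\ell(y,t))$ from the waiting states. By rule (c), it also carries Lebesgue measure on $(\ell(y,t),h(y,t))$ from the active state. Rule (b) adds the mass $f(y,t)$ at $*$. Since $\ell(\yin,t)\le h(y,t)$, this last mass is the image of Lebesgue measure on $(h(y,t),h(\yin,t))$ under the activation rule at $(\yin,t)$. After activation, the three parts add up to $\mu_{\yin,t}$.

\medskip
\noindent\underline{Step 3:} induction on the jumps. By \eqref{eq: LX market}, $\prob(\tv=v_n,\ \Lambda_0\in\cdot)=\mu_{0,0}$. Consider the event that $\tv=v_n$, that $Y$ has exactly $j$ jumps in $[0,t]$, at times in $dt_1,\dots,dt_j$ and in prescribed directions leading to $y$, and that $\Lambda_t\in A$. By Steps 1 and 2, it has probability
\[
 \beta^je^{-2\beta t}\mu_{y,t}(A)\,dt_1\cdots dt_j.
\]
The factor $\beta^je^{-2\beta t}dt_1\cdots dt_j$ is the probability of the same path for $Z$. This proves \eqref{eq: filter} on the event of finitely many jumps. That event has mass $\expec[h(Z_t,t)]=h(0,0)=\prob(\tv=v_n)$, so its complement in $\{\tv=v_n\}$ is null.
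\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: attain} i)]
The total mass of $\mu_{y,t}$ is $h(y,t)$. So \eqref{eq: filter} shows that the law of $Y$ on $\{\tv=v_n\}$ agrees, up to any time $t<1$, with the law of $Z$ on $\{P^\delta(Z_1)=v_n\}$. Almost surely, neither process jumps at time $1$. Hence $(\tv,Y)$ has the law of $(P^\delta(Z_1),Z)$, and the pricing rule \eqref{eq: LX market} is rational.

The orders in (b) and (a) have the $\F^I$-intensities $\beta(f/g)(Y_{t-},t)\indic_{\{\Lambda_{t-}=*\}}$ and $\beta\indic_{\{\Lambda_{t-}=*\}}$. Each order coincides with a jump of $Y$ or of $Z$, so their expected number is at most $4\beta$. The strategy is therefore admissible.

By \eqref{eq: filter}, $\prob(\tv=v_n,\ Y_t=y,\ \Lambda_t=*)=\prob(Z_t=y)\,g(y,t)$. So the expected numbers of orders of types (b) and (a), placed on $\{\tv=v_n\}$ from position $y$ during $dt$, are
\[
 \beta f(y,t)\,\prob(Z_t=y)\,dt\qquad\text{and}\qquad\beta g(y,t)\,\prob(Z_t=y)\,dt.
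\]
The feedback strategy gives the same two quantities, because its rates \eqref{eq: feedback} are $\beta f/h$ and $\beta g/h$, while $\prob(\tv=v_n,\ Y_t=y)=\prob(Z_t=y)\,h(y,t)$. The profit from an order depends only on its type and on $n$, $y$ and $t$. So the two strategies have the same expected profit and volume given $\tv$. By Proposition \ref{prop: LX}, we have an asymptotic equilibrium.

Finally let $N=2$. After an affine change of the values, \cite[Theorem 3.4]{CX} states that an admissible strategy forms an exact equilibrium with \eqref{eq: LX market} if $Y$ has the law of $Z$, $\tv=P^\delta(Y_1)$, and the insider never sells when $\tv=v_2$ and never buys when $\tv=v_1$. The first two conditions were just verified. The last holds because all orders point towards $m^\delta_n$, with $m_1^\delta=-\infty$ and $m^\delta_2=\infty$.
\end{proof}

The construction also bounds the probability of silence from below, for each order size.

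\begin{prop}\label{prop: silent}
For $0\le s<t\le1$,
\[
 \prob\big(\tv=v_n,\ C^\delta_{s,t}\big)\ge\expec\Big[\inf_{s\le r\le t}\ell(Z_r,r)\Big].
\]
\end{prop}

\begin{proof}
Let $I=\inf_{s\le r\le t}\ell(Y_s+Z_r-Z_s,r)$. An insider who is waiting at time $s$ with a level below $I$ is not activated during $[s,t]$, so she is silent there. The increments of $Z$ after $s$ are independent of $(\tv,Y_s,\Lambda_s)$, and $I\le\ell(Y_s,s)$. Conditioning on these increments and applying \eqref{eq: filter} at time $s$, we find that $\prob(\tv=v_n,\ \Lambda_s\in(0,I))$ equals the right side.
\end{proof}

\section{Convergence}\label{sec: conv}

It remains to let the order size vanish in the strategies of Section \ref{sec: construction}. We do not need to follow the private level in the limit, because Proposition \ref{prop: unique} identifies the limit from its probabilities of silence.

\begin{proof}[Proof of Theorem \ref{thm: attain} ii)]
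By Theorem \ref{thm: bound} and Proposition \ref{prop: silent}, it suffices to show that
\begin{equation}\label{eq: inf conv}
 \expec\Big[\inf_{s\le r\le t}h^\delta_n\big((Z^\delta_r)^{\mathrm{out}},r\big)\Big]\to q_n(s,t)\quad\text{as }\delta\downarrow0.
\end{equation}
Along any sequence $\delta\downarrow0$, Skorokhod's representation lets us assume that $Z^\delta\to W$ uniformly, almost surely. Suppose that $(y^\delta,r^\delta)\to(y,r)\notin\{a_2,\dots,a_N\}\times\{1\}$. Then $y^\delta+Z^\delta_{1-r^\delta}\to y+W_{1-r}$, and this limit almost surely differs from all the thresholds. Since $a^\delta_j\to a_j$, it follows that $h^\delta_n(y^\delta,r^\delta)\to h_n(y,r)$.

Almost surely, the graph of $W$ is a compact set which avoids the exceptional points. Since $|\yout-y|=\delta$, we obtain $h^\delta_n((Z^\delta_r)^{\mathrm{out}},r)\to h_n(W_r,r)$ uniformly in $r\in[0,1]$. Bounded convergence gives \eqref{eq: inf conv}.
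\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: conv}]
Both $Y^\delta$ and $Z^\delta$ converge in law to Brownian motion, so the triples $(\tv^\delta,Y^\delta,Z^\delta)$ are tight along any sequence $\delta\downarrow0$. Let $(\tv,Y,Z)$ be a limit point. By Skorokhod's representation, we may assume almost sure convergence. It is uniform in time, since the limiting paths are continuous.

From $\tv^\delta=P^\delta(Y^\delta_1)$ we get $\tv=P(Y_1)$. The independence required in Definition \ref{def: bridge} holds for each $\delta$ and passes to the limit. Thus $(\tv,Y,Z)$ is a Kyle bridge. A uniform limit of paths which are constant on $[s,t]$ is constant there. Hence, by Fatou's lemma and Theorem \ref{thm: attain} ii),
\[
 \prob(\tv=v_n,\ C_{s,t})\ge\limsup_\delta\prob\big(\tv^\delta=v_n,\ Y^\delta-Z^\delta\text{ is constant on }[s,t]\big)\ge q_n(s,t).
\]
By Proposition \ref{prop: unique}, $(\tv,Y,Y-Z)$ has the law of $(\tv,Y,X^*)$. This determines every limit point and proves the convergence.

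Finally, $X^*$ is constant on some interval, by Theorem \ref{thm: singular} iii). In contrast, for $t<1$ the function $\partial_yh_n(\cdot,t)$ can vanish only at $(a_n+a_{n+1})/2$, so $X^0$ is almost surely constant on no interval. The two laws are therefore mutually singular.
\end{proof}

\appendix
\section{Total demand in an arbitrary asymptotic equilibrium}\label{app: demand}

We prove Proposition \ref{prop: demand} by comparing a formula for the insider's profit with the profit from two bursts of orders. In the two lemmas, $\delta$ is fixed and omitted.

\begin{lem}\label{lem: covariance}
Let $X$ be admissible and let $p$ be rational for $X$. On an extension of the probability space, there are a filtration $\widehat\F\supset\F^Y$ and an $\widehat\F$-L\'evy process $\tZ$ with the law of $Z$, such that
\[
 p(Y_t,t)=\expec[\tv\,|\,\widehat\F_t]\qquad\text{and}\qquad\cJ(X)=\expec[\tv\tZ_1].
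\]
\end{lem}

\begin{proof}
The price $R_t=p(Y_t,t)$ is the c\`adl\`ag version of $\expec[\tv\,|\,\F^Y_t]$, and $Y$ has integrable variation. Optional projection gives $\expec[\int_0^1(\tv-R_t)\,dY_t]=0$. Since $Z$ is an $\F^I$-martingale, we also have $\expec[\int_0^1(\tv-R_{t-})\,dZ_t]=0$. Writing $X=Y-Z$, we obtain
\begin{equation}\label{eq: J jumps}
 \cJ(X)=\expec\Big[\sum_{t\le1}\Delta R_t\,\Delta Z_t\Big].
\end{equation}

For $i\in\{\pm\delta,\pm2\delta\}$ and $e\in\{0,\pm\delta\}$, count the times at which $(\Delta Y,\Delta Z)=(i,e)$. These times are among the jump times of $X^B$, $X^S$ and $Z$, which all have $\F^I$-intensities. So the dual predictable projection of this count on $\F^Y$ has the form $\int_0^\cdot\lambda^{i,e}_t\,dt$, with $\lambda^{i,e}$ predictable in $\F^Y$. The sum $\lambda^i=\sum_e\lambda^{i,e}$ is the $\F^Y$-intensity of the jumps of $Y$ of size $i$. For $e=\pm\delta$, we may take $\sum_i\lambda^{i,e}\le\beta$, since the jumps of $Z$ of size $e$ have intensity $\beta$.

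Now attach independent uniform marks to the jumps of $Y$, and add two Poisson random measures, all independent of each other and of the market. Use them to define $\tZ$, starting from $0$, as follows. When $Y$ jumps by $i$ at time $t$, let $\Delta\tZ_t=e$ with probability $\lambda^{i,e}_t/\lambda^i_t$. In addition, let $\tZ$ jump alone by $e=\pm\delta$ at rate $\beta-\sum_i\lambda^{i,e}_t$. Let $\widehat\F$ be the augmented filtration generated by $Y$, the marks of its past jumps, and the past of the random measures.

The added variables are independent of $(\tv,Y)$, so $R_t=\expec[\tv\,|\,\widehat\F_t]$. In $\widehat\F$, the times with $(\Delta Y,\Delta\tZ)=(i,e)$ have intensity $\lambda^{i,e}$. Hence the upward and the downward jumps of $\tZ$ each have intensity $\beta$. By Watanabe's theorem, cf. \cite[Chapter II]{Bremaud}, they form independent $\widehat\F$-Poisson processes. Finally, $R$ and $\tZ$ are square integrable $\widehat\F$-martingales and $\tZ$ is purely discontinuous, so
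\begin{align*}
 \expec[\tv\tZ_1]=\expec[R_1\tZ_1]&=\expec\Big[\sum_{t\le1}\Delta R_t\,\Delta\tZ_t\Big]\\
 &=\sum_{i,e}\expec\Big[\int_0^1\big(p(Y_{t-}+i,t)-p(Y_{t-},t)\big)\,e\,\lambda^{i,e}_t\,dt\Big].
\end{align*}
By the definition of $\lambda^{i,e}$, this is the right side of \eqref{eq: J jumps}.
\end{proof}

For $t\in[0,1]$, let $\phi_t$ be the continuous function on $\Real$ with $\phi_t(0)=0$ and slope $p(y,t)$ on $[y-\delta,y]$, for each $y\in\delta\Integer$. It is convex, with slopes in $[v_1,v_N]$. Set $c=v_N-v_1$ and
\[
 \phi_1^*(v)=\sup_{y\in\Real}\big(vy-\phi_1(y)\big),\qquad u_t(y)=\expec[\phi_1(y+Z_{1-t})]-\phi_t(y).
\]
The supremum is unchanged if it is taken over $\delta\Integer$.

\begin{lem}\label{lem: deviation}
In the setting of Lemma \ref{lem: covariance}, let $\epsilon=\sup_{X'}\cJ(X')-\cJ(X)$. For $t\in(0,1)$,
\begin{equation}\label{eq: gaps}
 \expec\big[\phi_1^*(\tv)+\phi_1(\tZ_1)-\tv\tZ_1\big]+\Big(\sup_{y\in\delta\Integer}u_t(y)-\expec[u_t(Z_t)]\Big)\le\epsilon+2c\delta,
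\end{equation}
and both terms on the left are nonnegative.
\end{lem}

\begin{proof}
Suppose that the total demand is $z$ at a time $r<1$, and that the insider wishes to move it to $y$, where $y-z$ is integrable and known at time $r$. She can place the required $|y-z|/\delta$ orders at the next jump times of a private Poisson process, dropping those which fall after time $1$. Let the rate of this process tend to infinity. Since $p$ is bounded and continuous in time, the profit from these orders converges in $L^1$ to
\[
 \tv(y-z)-\phi_r(y)+\phi_r(z)\ \text{ if }y\ge z,\qquad
 \tv(y-z)-\phi_r(y-\delta)+\phi_r(z-\delta)\ \text{ if }y<z.
\]
In both cases the limit is at least $\tv(y-z)-\phi_r(y)+\phi_r(z)-c\delta$.

Fix $y,y_1,\dots,y_N\in\delta\Integer$ and $t'\in(t,1)$. Consider the strategy which makes only two such moves: from $Z_t$ to $y$ at time $t$, and from $y+Z_{t'}-Z_t$ to $y_n$ at time $t'$ when $\tv=v_n$. Send the rate to infinity, then let $t'\uparrow1$, and then optimize over $y_1,\dots,y_N$. Using $\expec[\tv Z_1]=0$, we get
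\begin{align*}
 \sup_{X'}\cJ(X')+2c\delta&\ge\expec[\phi_t(Z_t)]-\phi_t(y)+\expec[\phi^*_1(\tv)]+\expec[\phi_1(y+Z_1-Z_t)]\\
 &=\expec[\phi_1^*(\tv)]+\expec[\phi_1(Z_1)]+u_t(y)-\expec[u_t(Z_t)].
\end{align*}
Subtract $\cJ(X)=\expec[\tv\tZ_1]$, and recall that $\tZ_1$ has the law of $Z_1$. This gives \eqref{eq: gaps}. The first term there is nonnegative by the definition of $\phi_1^*$, and the second because $Z_t\in\delta\Integer$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop: demand}]
We restore the superscript $\delta$. Both terms on the left of \eqref{eq: gaps} tend to $0$. It suffices to show that every sequence $\delta\downarrow0$ has a subsequence along which the assertion holds. The functions $\phi^\delta_t$ are uniformly Lipschitz and vanish at $0$. So we may assume that $\phi^\delta_t\to\phi_t$ locally uniformly for $t\in\{t_0,\dots,t_k,1\}$, with convex limits. We may also assume that $(\tv^\delta,\tZ^\delta_1)\wc(\tv,\xi)$, where $\tv$ has the law \eqref{eq: prior} and $\xi$ is standard normal.

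For each $y\in\Real$, the first term in \eqref{eq: gaps} dominates
\[
 \expec\Big[\big(\tv^\delta(y-\tZ^\delta_1)-\phi^\delta_1(y)+\phi^\delta_1(\tZ^\delta_1)\big)_+\Big].
\]
In the limit we get $\tv(y-\xi)\le\phi_1(y)-\phi_1(\xi)$ for all rational $y$, almost surely. Thus $\tv=\phi_1'(\xi)$. Since $\phi_1'$ is nondecreasing and $\tv$ has the law \eqref{eq: prior}, we have $\phi_1'=P$ almost everywhere. As $\xi$ almost surely avoids the discontinuities of $P$,
\begin{equation}\label{eq: reveal}
 \prob\big(\tv^\delta\ne P(\tZ^\delta_1)\big)\to0.
\end{equation}

Now let $t\in\{t_0,\dots,t_k\}$ and $u(y)=\expec[\phi_1(y+W_{1-t})]-\phi_t(y)$. The uniform Lipschitz bound and $\expec[(Z^\delta_r)^2]=r$ allow us to pass to the limit in the second term of \eqref{eq: gaps}. This gives $\sup_yu(y)\le\expec[u(W_t)]$. Since $u$ is continuous and $W_t$ has full support, $u$ is constant. Therefore $\phi_t'(y)=\expec[P(y+W_{1-t})]=p^0(y,t)$, which is continuous and strictly increasing in $y$. When convex functions converge to a continuously differentiable limit, their slopes converge locally uniformly. Hence
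\begin{equation}\label{eq: p conv}
 p^\delta(\cdot,t)-p^0(\cdot,t)\to0\quad\text{uniformly on the lattice points of any bounded set}.
\end{equation}

By Lemma \ref{lem: covariance} and \eqref{eq: reveal}, $p^\delta(Y^\delta_t,t)-\expec[P(\tZ^\delta_1)\,|\,\widehat\F_t]\to0$ in $L^1$. The conditional expectation is the function $y\mapsto\expec[P(y+Z^\delta_{1-t})]$ evaluated at $\tZ^\delta_t$. This function converges uniformly to $p^0(\cdot,t)$, because the distribution function of $Z^\delta_{1-t}$ converges uniformly. So
\[
 p^\delta(Y^\delta_t,t)-p^0(\tZ^\delta_t,t)\to0\quad\text{in probability}.
\]
Fix $K,\eta>0$. On the event $\{|\tZ^\delta_t|\le K,\ |Y^\delta_t-\tZ^\delta_t|>\eta\}$, this difference is bounded away from $0$ for small $\delta$, by \eqref{eq: p conv} and the strict monotonicity of $p^\delta(\cdot,t)$ and $p^0(\cdot,t)$. As $\tZ_t^\delta$ is tight, we conclude that $Y^\delta_t-\tZ^\delta_t\to0$ in probability.

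Together with \eqref{eq: reveal}, this shows that $(\tv^\delta,Y^\delta_{t_0},\dots,Y^\delta_{t_k})$ has the same limit in law as $(P(\tZ^\delta_1),\tZ^\delta_{t_0},\dots,\tZ^\delta_{t_k})$. That limit is $(P(W_1),W_{t_0},\dots,W_{t_k})$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AC} B.~Acciaio and U.~\c{C}etin, \emph{Schr\"odinger's problem with constraints}, arXiv:2605.05904, 2026.

\bibitem{Back} K.~Back, \emph{Insider trading in continuous time}, Rev. Financ. Stud., 5 (1992), pp.~387--409.

\bibitem{BB} K.~Back and S.~Baruch, \emph{Information in securities markets: Kyle meets Glosten and Milgrom}, Econometrica, 72 (2004), pp.~433--465.

\bibitem{BCEL} K.~Back, F.~Cocquemas, I.~Ekren, and A.~Lioui, \emph{Optimal transport and risk aversion in Kyle's model of informed trading}, arXiv:2006.09518, 2020.

\bibitem{BBHK} J.~Backhoff-Veraguas, M.~Beiglb\"ock, M.~Huesmann, and S.~K\"allblad, \emph{Martingale Benamou--Brenier: a probabilistic perspective}, Ann. Probab., 48 (2020), pp.~2258--2289.

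\bibitem{Bremaud} P.~Br\'emaud, \emph{Point Processes and Queues}, Springer, New York, 1981.

\bibitem{CX} U.~\c{C}etin and H.~Xing, \emph{Point process bridges and weak convergence of insider trading models}, Electron. J. Probab., 18 (2013), no.~26, pp.~1--24.

\bibitem{DeMeyer} B.~De~Meyer, \emph{Price dynamics on a stock market with asymmetric information}, Games Econom. Behav., 69 (2010), pp.~42--71.

\bibitem{DF} P.~Diaconis and J.~A. Fill, \emph{Strong stationary times via a new form of duality}, Ann. Probab., 18 (1990), pp.~1483--1522.

\bibitem{EKRR} P.~A. Ernst, W.~S. Kendall, G.~O. Roberts, and J.~S. Rosenthal, \emph{MEXIT: Maximal un-coupling times for stochastic processes}, Stochastic Process. Appl., 129 (2019), pp.~355--380.

\bibitem{GM} L.~R. Glosten and P.~R. Milgrom, \emph{Bid, ask and transaction prices in a specialist market with heterogeneously informed traders}, J. Financ. Econ., 14 (1985), pp.~71--100.

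\bibitem{HJ} S.~Hummel and A.~Q. Jaffe, \emph{Constructing maximal germ couplings of Brownian motions with drift}, arXiv:2309.16922, 2023.

\bibitem{Kyle} A.~S. Kyle, \emph{Continuous auctions and insider trading}, Econometrica, 53 (1985), pp.~1315--1335.

\bibitem{LSA} F.~Lad, G.~Sanfilippo, and G.~Agr\`o, \emph{Extropy: complementary dual of entropy}, Statist. Sci., 30 (2015), pp.~40--58.

\bibitem{LX} C.~Li and H.~Xing, \emph{Asymptotic Glosten--Milgrom equilibrium}, SIAM J. Financial Math., 6 (2015), pp.~242--280. Statement numbers refer to arXiv:1310.4994.

\bibitem{Pitman} J.~W. Pitman, \emph{One-dimensional Brownian motion and the three-dimensional Bessel process}, Adv. in Appl. Probab., 7 (1975), pp.~511--526.

\bibitem{RY} D.~Revuz and M.~Yor, \emph{Continuous Martingales and Brownian Motion}, 3rd ed., Springer, Berlin, 1999.

\bibitem{RP} L.~C.~G. Rogers and J.~W. Pitman, \emph{Markov functions}, Ann. Probab., 9 (1981), pp.~573--582.

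\bibitem{Vollering} F.~V\"ollering, \emph{On maximal agreement couplings}, arXiv:1608.01511, 2016.

\bibitem{WW} J.~Warren and P.~Windridge, \emph{Some examples of dynamics for Gelfand--Tsetlin patterns}, Electron. J. Probab., 14 (2009), pp.~1745--1769.

\end{thebibliography}

\end{document}
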